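\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}

\title{\LARGE \bf Supremal Simulation-Based Controllable and Strong
Observable Subautomata of Calculable, Plant-Simulated
Specifications: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun, Lin and Liu used lattice theory to compute the supremal
simulation-based controllable and strong observable subautomaton of
a nondeterministic specification. This note gives a short proof of
their result for finite specifications that are calculable in their
sense and are simulated by the plant. A single invariant shows that
deleting offending states, in any order, yields the supremal
subautomaton whenever there is a solution at all, and that the
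output is also supremal in the simulation preorder. No monotone
operator or fixed-point theorem is used. Under the same assumptions,
one backward pass over the states suffices. The original algorithm
is not correct exactly as printed: two definitions need a
correction, and its verdict on non-calculable specifications is
false. We prove the corrected statement. Examples show that these
changes are needed and that simulation by the plant cannot be
dropped.
\end{abstract}

\section{INTRODUCTION}

Bisimulation \cite{milner} distinguishes systems that generate the
same language but branch differently. It is therefore a natural
control objective for nondeterministic discrete event systems
(DESs), where a supervisor is asked to make the plant bisimilar to a
specification automaton.

Zhou, Kumar and Jiang studied this problem by means of state
controllability \cite{zkj}, a notion that Keiren and Reniers later
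compared with its alternatives \cite{kr}. Liu, Lin and Dziong
characterized the existence of a supervisor, in their framework, by
simulation-based controllability and observability \cite{lld}. When
a specification fails such conditions, one looks for its largest
part that meets them. Sun, Lin, Liu and Chen considered this
question under full observation \cite{icca}. Sun, Lin and Liu
treated partial observation \cite{sll}, for which they introduced
strong observability and a sufficient condition called
calculability. Later work deals with deterministic specifications
under a different controllability notion \cite{slc} and with
maximally permissive similarity control \cite{wang}.

The main result of \cite{sll} is its Theorem 4, the correctness of
its Algorithm 2, and the only proof we know of is the one given
there. That proof constructs two product automata and three
operators on sets of state pairs, argues that each operator is
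monotone, and applies results on inequalities over complete
lattices. A separate argument \cite[Proposition 11]{sll} addresses
supremality in the simulation preorder.

This note replaces these steps by one invariant. The states reached
by two or more strings form a set that no transition leaves, so
calculability protects them from ever being deleted. Every other
state is reached by just one string, so its obligations are the same
in every candidate solution. Hence a deleted state is of use to no
solution. Existence, correctness and supremality in the simulation
preorder follow together. Repeated removal of offending behavior is
the classical method of Wonham and Ramadge \cite{wr}; see Cho and
Marcus \cite{cm} for partial observation, and van Hulst, Reniers and
Fokkink \cite{hrf} for synthesis that is maximal in the simulation
preorder. What we add is the observation that calculability and
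strong observability allow this method to be justified directly.

Theorem 4 of \cite{sll} is false if taken literally, so we say
exactly what is proved. We make three corrections.
\begin{enumerate}
\item The simulation operator ignores states that have already been
deleted, as it does in the worked example of \cite{sll}.
\item The controllable product tests the events active at the
current plant state, and not the larger set $\Gamma_n$. This agrees
with the explanation following \cite[Definition 14]{sll}.
\item Calculability is only a sufficient condition, as the abstract
of \cite{sll} says. We drop the claim in Step 1 of the algorithm
that no supremal subautomaton exists without it.
\end{enumerate}
We also assume that the plant simulates the specification. This is
built into the solution sets of \cite{sll} and is a hypothesis of
its Proposition 11. No result of \cite{sll} is used in our proofs.

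Section II fixes the notation, and Section III treats the
controllable condition. Section IV adds strong observability and
proves the main theorem. Section V contains the examples, and
Section VI concludes.

\section{Preliminary}

\subsection{Discrete Event System}

All automata are finite, possibly nondeterministic, and share the
event set $\Sigma$. The plant is $G=(X,\Sigma,x_0,\alpha,X_m)$ and
the specification is $R=(Q,\Sigma,q_0,\delta,Q_m)$, where the
entries are the states, events, initial state, transition function
and marked states. The event set is partitioned into controllable
events $\Sigma_c$ and uncontrollable events $\Sigma_{uc}$. The
projection $P$ erases the unobservable events from a string, and
$\epsilon$ is the empty string.

In an automaton $H=(Y,\Sigma,p_0,\eta,Y_m)$, a string $s$
\emph{reaches} $p$ if $p\in\eta(p_0,s)$, and $p$ \emph{enables}
$\sigma$ if $\eta(p,\sigma)\neq\emptyset$. The language $L(H)$
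consists of the strings that reach some state. The accessible part
$Ac(H)$ keeps the states reached by some string. Inaccessible states
play no role below, so we take $R$ to be accessible.

\begin{Definition}
For $q_0\in A\subseteq Q$, let $R_A$ be the automaton with states
$A$, initial state $q_0$, transitions $\delta(q,\sigma)\cap A$ and
marked states $Q_m\cap A$. The \emph{subautomata} of $R$ are the
automata $Ac(R_A)$, ordered by inclusion of their state sets.
\end{Definition}

\subsection{Simulation}

\begin{Definition}
A relation $\phi\subseteq Y\times Q$ containing $(p_0,q_0)$ is a
\emph{simulation} from $H$ to $R$ if each $(p,q)\in\phi$ satisfies:

(1) for every $\sigma$ and $p'\in\eta(p,\sigma)$ there is
$q'\in\delta(q,\sigma)$ with $(p',q')\in\phi$;

(2) if $p$ is marked, so is $q$.

\noindent We then write $H\prec R$, and likewise for any two
automata.
\end{Definition}

The relation $\prec$ is transitive and implies language inclusion.
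The identity relation gives $Ac(R_A)\prec R$. Also, $H\prec R_A$
implies $H\prec Ac(R_A)$: keep the pairs whose second state is
accessible in $R_A$.

\section{Full Observation}

We begin with the notions of \cite{sll} that do not involve $P$.

\begin{Definition}
An automaton $H$ is \emph{simulation-based controllable} if
$H\prec G$ and

(C) whenever $s$ reaches $p$, $\sigma\in\Sigma_{uc}$ and
$s\sigma\in L(G)$, the state $p$ enables $\sigma$.
\end{Definition}

\begin{Definition}
Let $S_q$ be the set of strings that reach $q$ in $R$, and let
$Q_M=\{q\in Q : |S_q|\geq 2\}$. The specification is
\emph{calculable for controllability} if

(K1) whenever $q\in Q_M$, $s\in S_q$, $\sigma\in\Sigma_{uc}$ and
$s\sigma\in L(G)$, the state $q$ enables $\sigma$ in $R$.
\end{Definition}

\begin{Proposition}\label{closed}
Every successor of a state of $Q_M$ lies in $Q_M$. Hence, if
$Q_M\subseteq A$, each state of $Q_M$ enables the same events in
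$R_A$ as in $R$.
\end{Proposition}

\begin{IEEEproof}
If distinct strings $s,t$ reach $q$, then the distinct strings
$s\sigma,t\sigma$ reach every state of $\delta(q,\sigma)$.
\end{IEEEproof}

\section{Partial Observation}

We first put the controllable and strong observable conditions into
a common form. We then prove that state deletion is correct, and
identify the corrected iteration of \cite{sll} as one way of
carrying it out.

\subsection{Strong Observable Condition}

\begin{Definition}\label{so}
An automaton $H$ is \emph{simulation-based strong observable} if
$H\prec G$ and

(O1) every $s\in L(G)$ with $P(s)=\epsilon$ belongs to $L(H)$;

(O2) whenever $s$ reaches $p$, $\sigma\in\Sigma_c$,
$t\in L(H)\setminus\{\epsilon\}$, $P(t)=P(s)$ and
$s\sigma,t\sigma\in L(G)$, the state $p$ enables $\sigma$.
\end{Definition}

\begin{Definition}\label{calc}
The specification is \emph{calculable for strong observability} if

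(K2) whenever $q\in Q_M$, $s\in S_q$, $\sigma\in\Sigma_c$,
$P(t)=P(s)$ and $t\sigma\in L(G)$, the state $q$ enables $\sigma$ in
$R$.

\noindent It is \emph{calculable} if it satisfies (K1) and (K2).
\end{Definition}

Taking $t=s$ in (K2), we see that a calculable specification
satisfies, for every $\sigma\in\Sigma$,
\begin{equation}\label{K}
q\in Q_M,\quad s\in S_q,\quad s\sigma\in L(G)
\quad\Longrightarrow\quad q \text{ enables } \sigma \text{ in } R .
\end{equation}

\begin{Remark}
In \cite{sll}, the pairs $s,t$ of Definitions \ref{so} and
\ref{calc} are specified as labels of paths in a product of the
given automaton with $G$. Its two components move singly on
unobservable events, and jointly on events with equal projection.
This gives the same pairs. A path of the product consists of two
paths with equal projection. Conversely, two such paths can be
merged: take the observable events jointly, and in each gap make the
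unobservable moves of the first path and then those of the second.
\end{Remark}

\begin{Definition}
An automaton $H$ is \emph{admissible} if it is simulation-based
controllable and strong observable. A state $p$ of $H$ is
\emph{faulty} if (C) or (O2) fails at $p$, or if $p=p_0$ and (O1)
fails.
\end{Definition}

Thus $H$ is admissible exactly when $H\prec G$ and $H$ has no faulty
state. Define the events \emph{demanded} after a string by
\begin{align*}
D(s)&=\{\sigma : s\sigma\in L(G)\}\qquad (s\neq\epsilon),\\
D(\epsilon)&=\{\sigma\in\Sigma\cap L(G) : \sigma\in\Sigma_{uc},
\text{ or } t\sigma\in L(G) \text{ for some } t\neq\epsilon
\text{ with } P(t)=\epsilon\}.
\end{align*}
These sets do not depend on $H$.

\begin{Proposition}\label{demand}
A state $p$ of $H$ is faulty if and only if it fails to enable an
event of $D(s)$ for some $s$ reaching $p$, or $p=p_0$ and (O1)
fails.
\end{Proposition}

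\begin{IEEEproof}
Let $s$ reach $p$. If $s\neq\epsilon$, then $t=s$ is allowed in
(O2), so (C) and (O2) together ask $p$ to enable exactly the events
of $D(s)$. If $s=\epsilon$, then $p=p_0$, and we may assume (O1),
since otherwise both sides hold. The requirement $t\in L(H)$ in (O2)
then follows from $P(t)=\epsilon$ and $t\sigma\in L(G)$. So (C) and
(O2) ask exactly for the events of $D(\epsilon)$.
\end{IEEEproof}

\subsection{Supremal Controllable and Strong Observable Subautomata}

{\it Algorithm 1:} The input is a plant $G$ and a calculable
specification $R\prec G$.

Step 1. Set $A=Q$.

Step 2. While $q_0\in A$ and $R_A$ has a faulty state, remove from
$A$ any nonempty set of faulty states of $R_A$.

Step 3. If $q_0\in A$, return $Ac(R_A)$. Otherwise report failure.

\begin{Theorem}\label{main}
Let $R$ be calculable and $R\prec G$. For any choices in Step 2,
Algorithm 1 stops after at most $|Q|$ removals.

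(1) If it returns $R^*$, then $R^*$ is the greatest admissible
subautomaton of $R$. Moreover, $H\prec R^*$ for every admissible
automaton $H\prec R$.

(2) If it reports failure, then no automaton $H\prec R$ is
admissible. In particular, no subautomaton of $R$ is admissible.
\end{Theorem}

\begin{IEEEproof}
Each removal shrinks $A$, which gives the bound. A returned
automaton $R^*$ has no faulty state and satisfies
$R^*\prec R\prec G$, so it is admissible.

Let $H$ be admissible and let $\phi$ be a simulation from $H$ to
$R$. Keep in $\phi$ only the pairs whose two states are reached by a
common string. This is still a simulation, because $\epsilon$
reaches $p_0$ and $q_0$, and $s\sigma$ reaches the
$\sigma$-successors of states reached by $s$. Let $B$ be the set of
second components of $\phi$. We claim that, throughout the
algorithm,
\begin{equation}\label{inv}
B\cup Q_M\subseteq A .
\end{equation}

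This holds at the start. Suppose that it holds before a removal, and
let $q$ be faulty in $R_A$. Since $B\subseteq A$, the relation
$\phi$ is a simulation from $H$ to $R_A$. Thus
$L(H)\subseteq L(R_A)$, and $R_A$ inherits (O1) from $H$. By
Proposition \ref{demand}, there are $s\in S_q$ and $\sigma\in D(s)$
such that $q$ does not enable $\sigma$ in $R_A$. By (\ref{K}) and
Proposition \ref{closed}, $q\notin Q_M$, and so $S_q=\{s\}$. If some
pair $(p,q)$ were in $\phi$, then $s$ would reach $p$. As $p$ is not
faulty, it would enable $\sigma$, and by simulation $q$ would enable
$\sigma$ in $R_A$, a contradiction. Hence $q\notin B\cup Q_M$, and
the removal preserves (\ref{inv}).

Since $q_0\in B$, the algorithm does not fail when such an $H$
exists, which proves (2). For the final set $A$ we have
$H\prec R_A$, and hence $H\prec R^*$. If $H$ is a subautomaton, take
$\phi$ to be the identity. Then $B$ is the state set of $H$, and by
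(\ref{inv}) every path of $H$ is a path of $R_A$. So $R^*$ contains
$H$, which proves (1).
\end{IEEEproof}

The freedom in Step 2 lets us examine each state only once. For
$q\notin Q_M$, write $s_q$ for the only string that reaches $q$.

\begin{Proposition}\label{pass}
Let $R$ be calculable and $R\prec G$. Starting from $A=Q$, visit the
states $q\notin Q_M$ in order of decreasing length of $s_q$. Remove
$q$ if, in the current $R_A$, it fails to enable an event of
$D(s_q)$. Remove $q_0$ also if it fails to enable an unobservable
event $\sigma\in L(G)$. This is a complete run of Step 2.
\end{Proposition}

\begin{IEEEproof}
By Proposition \ref{closed}, a path to $q\notin Q_M$ avoids $Q_M$.
Its earlier states have shorter strings, so they are still present
when $q$ is visited. Hence $s_q$ reaches $q$ in $R_A$, and only
faulty states are removed.

The successors of $q$ lie in $Q_M$ or were visited before $q$, so
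$q$ loses no event after its visit. Suppose that $q_0$ remains at
the end. Using (\ref{K}) and Proposition \ref{closed} for the states
of $Q_M$, we find that each remaining $q$ enables $D(s)$ for all
$s\in S_q$, and that $q_0$ enables every unobservable event in
$L(G)$. For $s\neq\epsilon$, the set $D(s)$ contains every event
that can follow $s$ in $G$, so (O1) follows by induction on length.
By Proposition \ref{demand}, no faulty state is left.
\end{IEEEproof}

\begin{Remark}
The pass takes time $O(|Q||\Sigma|(|Q|+|X|^2))$, not counting the
verification of its two hypotheses. A breadth-first search assigns
to every state $q$ a shortest string $s_q$, stored in a prefix tree.
Then $Q_M$ consists of the states reachable from the targets of
transitions $q\xrightarrow{\sigma}q'$ with $s_q\sigma\neq s_{q'}$.
Indeed, those targets lie in $Q_M$, while a path from $q_0$ to $q$
that avoids such transitions has label $s_q$. These searches and the
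pass itself cost $O(|Q|^2|\Sigma|)$. The sets $\alpha(x_0,s_q)$ and
$D(s_q)$ are computed along the search tree in time
$O(|X|^2|\Sigma|)$ per state.
\end{Remark}

\subsection{Iteration on State Pairs}

Algorithm 2 of \cite{sll} works with sets $Z\subseteq Q\times X$.
Let $\pi(Z)$ be the set of first components of $Z$. With corrections
1) and 2) of Section I, the intersection of its three operators is
the following map.

\begin{Definition}
The set $h(Z)$ consists of the pairs $(q,x)\in Z$ such that

(a) $q$ is not faulty in $R_{\pi(Z)}$;

(b) for every $\sigma$ and $q'\in\delta(q,\sigma)\cap\pi(Z)$ there
is $x'\in\alpha(x,\sigma)$ with $(q',x')\in Z$;

(c) if $q$ is marked, so is $x$.
\end{Definition}

Here (a) expresses the controllable and strong observable operators,
while (b) and (c) express the simulation operator. The iteration
sets $y_0=Q\times X$ and $y_{n+1}=h(y_n)$. It fails if $(q_0,x_0)$
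is lost, and otherwise returns $Ac(R_{\pi(y_n)})$ once
$y_{n+1}=y_n$.

\begin{Theorem}\label{pairs}
Let $R$ be calculable and $R\prec G$. The iteration terminates, and
its outcome satisfies (1) and (2) of Theorem \ref{main}.
\end{Theorem}

\begin{IEEEproof}
The sets $y_n$ decrease, so the iteration terminates. Fix a
simulation $\psi$ from $R$ to $G$. As $R$ is accessible,
$\pi(\psi)=Q$. We show by induction that $y_n$ contains every
$(q,x)\in\psi$ with $q\in\pi(y_n)$. This is clear for $n=0$. If it
holds for $n$, these pairs satisfy (b) and (c). So they survive
unless $q$ is faulty, in which case all pairs with first component
$q$ are removed. This completes the induction.

It follows that $\pi(y_{n+1})$ is $\pi(y_n)$ without its faulty
states, and that $(q_0,x_0)\in y_n$ exactly when $q_0\in\pi(y_n)$.
The outcome is therefore that of Algorithm 1 when all faulty states
are removed in each round.
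\end{IEEEproof}

Theorem \ref{pairs} is the corrected form of Theorem 4 and
Proposition 11 of \cite{sll}. The same argument gives the corrected
form of its Theorem 3, on strong observability alone.

\begin{Theorem}
Let $R\prec G$ satisfy (K2), and omit (C) from the definitions of
admissible automata and faulty states. Then the conclusions of
Theorems \ref{main} and \ref{pairs} hold.
\end{Theorem}

\begin{IEEEproof}
Replace $D(s)$ by $D(s)\cap\Sigma_c$ in Proposition \ref{demand} and
in the proof of Theorem \ref{main}. Then (\ref{K}) is needed only
for $\sigma\in\Sigma_c$, where it follows from (K2). The proof of
Theorem \ref{pairs} is unchanged.
\end{IEEEproof}

\begin{Remark}\label{literal}
In \cite[Definition 11]{sll}, the state $q'$ in (b) ranges over all
of $\delta(q,\sigma)$. That version is easily settled for every $R$.
A fixed point containing $(q_0,x_0)$ is then a simulation from $R$
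to $G$, so its projection is $Q$, and $R$ is admissible by (a).
Conversely, if $R$ is admissible, induction shows that every
simulation from $R$ to $G$ lies in every $y_n$, so the limit is the
greatest simulation. Thus that version returns $R$ if $R$ is
admissible, and fails otherwise. The fixed point in
\cite[Section V]{sll} contains $(q_0,x_0)$ and omits accessible
states, which is why we take (b) as the intended reading.
\end{Remark}

\section{EXAMPLES}

The first example illustrates the backward pass. Examples 1--3 also
account for corrections 1)--3), in that order, and Example 4
concerns the assumption $R\prec G$. The event $g$ is uncontrollable
and unobservable, and all other events are controllable and
observable. Only Example 4 has marked states.

\begin{Example}
Let the transitions be
\begin{align*}
G:\;& x_0\xrightarrow{a}x_1\xrightarrow{g}x_2\xrightarrow{c}x_3,
\quad x_0\xrightarrow{b}x_2;\\
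R:\;& q_0\xrightarrow{a}q_1\xrightarrow{g}q_3,\quad
q_0\xrightarrow{a}q_2\xrightarrow{g}q_4\xrightarrow{c}q_5,\quad
q_0\xrightarrow{b}q_4 .
\end{align*}
Here $R\prec G$, $Q_M=\{q_4,q_5\}$, and $R$ is calculable. The pass
removes $q_3$, which lacks $c\in D(ag)$, and then $q_1$, which has
lost $g\in D(a)$. The supremal subautomaton has the states
$q_0,q_2,q_4,q_5$. With the printed simulation operator the
iteration fails instead, by Remark \ref{literal}.
\end{Example}

\begin{Example}
The set $\Gamma_n(x)$ of \cite[Definition 12]{sll} collects the
events enabled at all plant states that share a reaching string with
$x$. The printed controllable operator deletes $q$ if a common
string reaches $q$ and $x$, and $q$ lacks an uncontrollable event of
$\Gamma_n(x)$. Let
\begin{align*}
G:\;& x_0\xrightarrow{a,\,b}x_1,\quad
x_0\xrightarrow{b}x_2\xrightarrow{g}x_3;\\
R:\;& q_0\xrightarrow{a}q_1,\quad
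q_0\xrightarrow{b}q_2\xrightarrow{g}q_3 .
\end{align*}
The specification is calculable because $Q_M=\emptyset$. It is
deterministic, $L(R)=L(G)$ and $R\prec G$, so it is itself
admissible. But $b$ reaches both $x_1$ and $x_2$, so
$g\in\Gamma_n(x_1)$, and the printed operator wrongly deletes $q_1$.
\end{Example}

\begin{Example}
Let
\[
G:\; x_0\xrightarrow{a,\,b}x_1\xrightarrow{g}x_2,\quad
x_0\xrightarrow{c}x_2;\qquad
R:\; q_0\xrightarrow{a,\,b}q_1,\quad q_0\xrightarrow{c}q_2 .
\]
Then $R\prec G$, but $R$ is not calculable, because $q_1\in Q_M$
lacks $g$. The admissible subautomata have the state sets $\{q_0\}$
and $\{q_0,q_2\}$, so a supremal one exists nevertheless.
\end{Example}

\begin{Example}
For $e\in\{c,d\}$, let $T_e$ be a tree whose root has a
$c$-transition and a $d$-transition to two leaves, with only the
$e$-leaf marked. Neither tree simulates the other. With an arrow
into a tree denoting a transition to its root, let
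\begin{align*}
G:\;& x_0\xrightarrow{a}x_1\xrightarrow{b}T_c,\quad
x_0\xrightarrow{a}x_2\xrightarrow{b}T_d;\\
R:\;& q_0\xrightarrow{a}q_1,\quad q_1\xrightarrow{b}T_c,\quad
q_1\xrightarrow{b}T_d .
\end{align*}
Again $Q_M=\emptyset$, so $R$ is calculable. Deleting either tree
leaves a deterministic subautomaton that has language $L(G)$ and is
simulated by $G$, and is therefore admissible. Only $R$ contains
both of these subautomata. However, $R\not\prec G$, since $q_1$ can
be paired with neither $x_1$ nor $x_2$. So there is no greatest
admissible subautomaton.
\end{Example}

\section{CONCLUSIONS}

For a calculable specification that is simulated by the plant,
deleting faulty states never touches a state reached by several
strings, nor a state used by an admissible automaton. This invariant
proves the corrected algorithm of \cite{sll} correct, in both the
subautomaton order and the simulation preorder. Since the order of
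deletion is free, the iteration can be replaced by one backward
pass.

\begin{thebibliography}{99}

\bibitem{milner} R. Milner, \emph{Communication and Concurrency}.
Prentice Hall, 1989.

\bibitem{zkj} C. Zhou, R. Kumar and S. Jiang, ``Control of
nondeterministic discrete-event systems for bisimulation
equivalence,'' \emph{IEEE Trans. Automat. Control}, vol. 51, 2006.

\bibitem{kr} J. J. A. Keiren and M. A. Reniers, ``A formal
comparison of controllability definitions for deterministic and
nondeterministic automata,'' arXiv:2508.05177, 2025.

\bibitem{lld} F. Liu, H. Lin and Z. Dziong, ``Bisimilarity control
of partially observed nondeterministic discrete event systems and a
test algorithm,'' \emph{Automatica}, vol. 47, 2011.

\bibitem{icca} Y. Sun, H. Lin, F. Liu and B. M. Chen, ``Computation
for supremal simulation-based controllable subautomata,'' in
\emph{Proc. IEEE Int. Conf. Control and Automation}, 2010.

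\bibitem{sll} Y. Sun, H. Lin and F. Liu, ``Computation for supremal
simulation-based controllable and strong observable subautomata,''
arXiv:1101.3500, 2011.

\bibitem{slc} Y. Sun, H. Lin and B. M. Chen, ``Bisimilarity
enforcing supervisory control for deterministic specifications,''
arXiv:1203.1745, 2012.

\bibitem{wang} Y. Wang, Z. Zhu, R. van Glabbeek, S. Takai, J. Zhang
and L. Tan, ``More on maximally permissive similarity control of
discrete event systems,'' arXiv:2407.08068, 2024.

\bibitem{wr} W. M. Wonham and P. J. Ramadge, ``On the supremal
controllable sublanguage of a given language,'' \emph{SIAM J.
Control Optim.}, vol. 25, pp. 637--659, 1987.

\bibitem{cm} H. Cho and S. I. Marcus, ``On supremal languages of
classes of sublanguages that arise in supervisor synthesis problems
with partial observation,'' \emph{Math. Control Signals Systems},
vol. 2, 1989.

\bibitem{hrf} A. van Hulst, M. Reniers and W. Fokkink, ``Maximally
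permissive controlled system synthesis for modal logic,''
arXiv:1408.3317, 2014.

\end{thebibliography}

\end{document}
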